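\documentclass[]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{The Worst-Case Order of Prediction Dynamics in Ellipsoidal Model Predictive Control for T-S Fuzzy Markovian Jump Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how many states the prediction dynamics need in model predictive control of constrained Takagi-Sugeno fuzzy Markovian jump systems with imperfectly matched premises. The plant has $n$ states and $N$ modes, the controller has $v$ rules, the static gains are given, and membership grades are treated as arbitrary. The customary order is $n$. It is shown that order $Nvn$ attains every feasible region that mode- and rule-dependent invariant ellipsoids certify at any order, and that the design is then exactly a linear matrix inequality problem. For $n\ge2$, $Nv\ge2$ and positive transition probabilities, this order is sharp. There are plants, with $(v+1)n$ inputs and $4Nv^2n$ rules, on which order $Nvn$ certifies an arbitrarily large ball, while with one state fewer the largest ball of admissible initial states stays bounded, whatever Lyapunov function is used. In these dimensions, every order from $n$ to $Nvn-1$ loses a worst-case factor $\Theta((1-\lambda)^{-1/2})$, where $\lambda$ is the certified contraction factor of the static loop. If the ellipsoids are only required to contract in mean square, order $vn$ suffices. Finally, when the numbers of modes and plant rules are part of the input, the largest admissible radius at order $n$ is NP-hard to approximate within an almost exponential factor, already for $n=6$.
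\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}

Takagi-Sugeno (T-S) models describe a nonlinear plant as a blend of linear ones, and Markov chains describe abrupt changes of its parameters. Fuzzy Markovian jump systems (FMJSs) combine the two. Under imperfect premise matching \citep{Lam}, the controller has rules of its own. It is scheduled by the current mode and by its own membership grades, but not by those of the plant.

Model predictive control (MPC) is the usual way to impose hard constraints on such systems. To keep its online cost low, one can fix a static gain and optimize only a perturbation of it, subject to an invariant ellipsoid in an augmented space \citep{KRS}. In dynamic prediction optimization (DPO), the perturbation is the output of an autonomous linear system, the \emph{predictor}, which is designed off-line to enlarge the feasible region \citep{IBF,CK}. Cannon and Kouvaritakis \citep{CK} treated polytopic plants with a single ellipsoid and a predictor that may depend on the uncertainty. They proved that the design is convex and that a predictor of the plant order $n$ already gives the largest region. Intersections of ellipsoids were later used in \citep{Nguyen}.

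Zhang \citep{Zhang} carried DPO over to FMJSs with imperfectly matched premises, using one ellipsoid for each mode and controller rule and keeping the order $n$. The resulting linear matrix inequalities (LMIs) contain one matrix variable for each \emph{transition}, whereas the predictor has only one matrix for each current mode and rule. In \citep{Zhang} the latter is recovered by averaging. This raises a basic question: is order $n$ still enough, and if not, which order is?

Dependence on transitions is familiar from neighbouring problems. It can be accommodated by controllers that remember past modes \citep{LD}. It causes no difficulty at plant order in mean-square output feedback of jump systems \citep{GGF}, and dependence on future parameters can be dropped for poly-quadratic observers \citep{MDH}. These results suggest that order $n$ should remain sufficient. We show that it does not. To our knowledge, no lower bound exceeding the plant order was previously known for prediction dynamics.

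Throughout, the static gains are given and the membership grades are arbitrary. For $N$ modes and $v$ controller rules, the contributions are as follows. {\it 1) The regions certified by invariant ellipsoids at any order $r\ge n$ are characterized by LMIs and one rank condition. The rank condition disappears at order $Nvn$, and at order $vn$ for the mean-square conditions of \citep{Zhang} (Theorem~\ref{th:1}). 2) For $n\ge2$, $Nv\ge2$, positive transition probabilities and sufficiently many inputs and plant rules, order $Nvn-1$ can lose an unbounded factor. This lower bound concerns actual constraint satisfaction and involves no Lyapunov function (Theorem~\ref{th:3}). 3) An explicit predictor of order $n$ is given whose loss, in those fixed dimensions, is within a constant factor of the worst-case loss at order $Nvn-1$ (Theorem~\ref{th:2} and Corollary~\ref{co:1}). 4) With the numbers of modes and plant rules unrestricted, design at plant order is NP-hard to approximate, even for six states (Theorem~\ref{th:4}).}

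Section~\ref{sec:2} states the problem. Section~\ref{sec:3} gives the designs and Section~\ref{sec:4} the lower bounds. Section~\ref{sec:5} contains examples, and Section~\ref{sec:6} concludes.

\textbf{Notation.} $\mathcal I_N=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|x\|_P^2=x^TPx$, and $\mathbb B(R)=\{x:\|x\|\le R\}$. The $k$th standard basis vector is $\mathbf e_k$, and $[\,\cdot\,]_l$ is the $l$th row of a matrix. In a block matrix $[H_{ba}]$, the index $b$ refers to block rows.

\section{Problem Formulation and Preliminaries}\label{sec:2}

\subsection{System Model}
The plant has $t$ rules and a mode $\zeta_s\in\mathcal I_N$, which is a Markov chain with transition probabilities $p_{ij}$. For $\zeta_s=i$,
\begin{equation}\label{eq:plant}
x_{s+1}=\sum_{h=1}^t\theta_h\,(A_{ih}x_s+B_{ih}u_s),\qquad x_s\in\mathbb R^n,\quad u_s\in\mathbb R^{n_u},
\end{equation}
where the grades $\theta_h\ge0$ sum to one. The hard constraints are
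\begin{equation}\label{eq:con}
\|F_xx_s+F_uu_s\|_\infty\le1 .
\end{equation}

\subsection{DPO-Based Control Law of Arbitrary Order}
A \emph{label} $a=(i,\upsilon)\in\mathcal I_N\times\mathcal I_v$ consists of a mode and a controller rule. There are $q=Nv$ labels. For $b=(j,\omega)$ we write $a\to b$ if $p_{ij}>0$. The gains $K_a$ are given. A \emph{predictor of order $r$} is a family $\mathcal A_a\in\mathbb R^{r\times r}$, $\mathcal C_a\in\mathbb R^{n_u\times r}$, and it generates the predicted inputs
\begin{equation}\label{eq:law}
u_s=\sum_{\upsilon=1}^v\vartheta_\upsilon\big(K_{(i,\upsilon)}x_s+\mathcal C_{(i,\upsilon)}\eta_s\big),\qquad
\eta_{s+1}=\sum_{\upsilon=1}^v\vartheta_\upsilon\mathcal A_{(i,\upsilon)}\eta_s .
\end{equation}
Here $\vartheta_\upsilon$ are the grades of the controller, and $\eta_0$ is the online decision variable. The law of \citep{Zhang} is the case $r=n$. The augmented state $\xi=(x,\eta)$ evolves by convex combinations of
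\[
\Xi_{ah}=\begin{bmatrix}\Pi_{ah}&B_{ih}\mathcal C_a\\0&\mathcal A_a\end{bmatrix},\qquad \Pi_{ah}=A_{ih}+B_{ih}K_a .
\]
In operation the grades are functions of $x_s$. As in \citep{Zhang}, the design ignores the shape of these functions and must cope with all grades.

\subsection{Preliminaries}
\begin{definition}\label{de:1}
The \emph{admissible region} $\mathcal X_a$ of a predictor is the set of $x_0$ for which some $\eta_0$ makes \eqref{eq:con} hold at all times, along every label sequence $a=a_0\to a_1\to\cdots$ and every rule sequence $h_0,h_1,\dots$, where $\xi_{s+1}=\Xi_{a_sh_s}\xi_s$ and $u_s=K_{a_s}x_s+\mathcal C_{a_s}\eta_s$.
\end{definition}

Trajectories are affine in each vector of grades separately, so blended future grades impose no further conditions.

\begin{definition}\label{de:2}
Let $\mathcal V_a$ be positive definite quadratic forms in $\xi$ such that
\begin{equation}\label{eq:C}
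\|F_xx+F_u(K_ax+\mathcal C_a\eta)\|_\infty^2<\mathcal V_a(\xi)\qquad\text{for all }a\text{ and }\xi\ne0 .
\end{equation}
They form a \emph{pathwise certificate} if \eqref{eq:P} holds for $\xi\neq0$, and a \emph{mean-square certificate} if \eqref{eq:M} does:
\begin{align}
\mathcal V_b(\Xi_{ah}\xi)&<\mathcal V_a(\xi)&&\text{for all }a\to b\text{ and }h,\label{eq:P}\\
\textstyle\sum_jp_{ij}\mathcal V_{(j,\omega)}(\Xi_{ah}\xi)&<\mathcal V_a(\xi)&&\text{for all }a=(i,\upsilon),\ \omega\text{ and }h.\label{eq:M}
\end{align}
Define $L_a,M_a$ by $\min_\eta\mathcal V_a(x,\eta)=\|x\|^2_{L_a^{-1}}$ and $\mathcal V_a(x,0)=\|x\|^2_{M_a^{-1}}$. The \emph{certified regions} are $\Sigma_a=\{x:\|x\|_{L_a^{-1}}\le1\}$. The sets of tuples $(L_a)$ obtainable at order $r$ are denoted by $\mathfrak L_r^{\rm P}$ and $\mathfrak L_r^{\rm M}$, respectively.
\end{definition}

Both sets grow with $r$, since one can append a state $\eta'$ that is reset to zero and add $\|\eta'\|^2$ to each form. A pathwise certificate gives $\Sigma_a\subseteq\mathcal X_a$. Its \emph{contraction factor} is the least $\lambda$ such that
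\begin{equation}\label{eq:lambda}
\|\Pi_{ah}e\|_{M_b^{-1}}\le\lambda\|e\|_{M_a^{-1}}\qquad\text{for all }a\to b,\ h\text{ and }e .
\end{equation}
Taking $\eta=0$ in \eqref{eq:P} shows that $\lambda<1$.

\begin{remark}
Condition \eqref{eq:M} is the one used in \citep{Zhang}. Hard constraints require invariance along every possible mode path (see, e.g., \citep{PSSB}), which \eqref{eq:M} does not give. For example, let $x_{s+1}=1.2x_s$ in mode 1, $x_{s+1}=0$ in mode 2, and $p_{ij}=1/2$. The forms $4x^2$ and $x^2$ decrease in the mean, yet a nonzero state in mode 1 exceeds any bound with positive probability. We therefore treat both conditions.
\end{remark}

The goal is to find the least order at which these sets stop growing for all plants, and the price of using a smaller order.

\section{Design of the Prediction Dynamics}\label{sec:3}

\subsection{Exact Conditions at Every Order}
A \emph{look-ahead design} consists of matrices $C_a\in\mathbb R^{n_u\times n}$, a block matrix $H=[H_{ba}]\in\mathbb R^{qn\times qn}$, and positive definite quadratic forms $V_a(x,y)$ on $\mathbb R^{2n}$. They must satisfy Definition~\ref{de:2} with $(\eta,\mathcal C_a,\mathcal V_a)=(y,C_a,V_a)$ and with each term $\mathcal V_b(\Xi_{ah}\xi)$ replaced by
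\[
V_b(\Pi_{ah}x+B_{ih}C_ay,\ H_{ba}y).
\]
Thus the update of $y$ may use the next label. The following lemma holds for both kinds of certificate.

\begin{lemma}\label{le:1}
Let $r\ge n$. A tuple $(L_a)$ is obtainable at order $r$ if and only if it is obtained by a look-ahead design with $\rank H\le r$. The forms of that design can be taken to be
\begin{equation}\label{eq:normal}
V_a(x,y)=\|x\|^2_{L_a^{-1}}+\|x-y\|^2_{D_a},\qquad D_a>0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Necessity.} Complete the square:
\begin{equation}\label{eq:square}
\mathcal V_a(x,\eta)=\|x\|^2_{L_a^{-1}}+\|\eta-J_ax\|^2_{S_a},\qquad S_a>0 .
\end{equation}
The inequalities are strict and $r\ge n$. After a small change of $J_a$, which does not affect $L_a$, we may therefore assume that $J_a$ has full column rank. Put $D_a=J_a^TS_aJ_a$ and $U_a=D_a^{-1}J_a^TS_a$, and define $V_a$ by \eqref{eq:normal}. Then $U_aJ_a=I$, and $J_aU_a$ is an $S_a$-orthogonal projector. Hence
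\[
\|U_a\eta-x\|_{D_a}=\|J_aU_a(\eta-J_ax)\|_{S_a}\le\|\eta-J_ax\|_{S_a}.
\]
So $V_a(x,U_a\eta)\le\mathcal V_a(x,\eta)$, while $V_a(x,y)=\mathcal V_a(x,J_ay)$. Inserting $\xi=(x,J_ay)$ in Definition~\ref{de:2} gives a look-ahead design with $C_a=\mathcal C_aJ_a$ and $H_{ba}=U_b\mathcal A_aJ_a$. This $H$ factors through $\mathbb R^r$.

\emph{Sufficiency.} Write $H_{ba}=U_bT_a$ with $U_b\in\mathbb R^{n\times r}$ and $T_a\in\mathbb R^{r\times n}$. By strictness we may perturb each $U_b$ to have full row rank. Let $E_a$ be the orthogonal projector onto $\ker U_a$, and set
\begin{equation}\label{eq:realize}
\mathcal A_a=T_aU_a,\qquad\mathcal C_a=C_aU_a,\qquad
\mathcal V_a(x,\eta)=V_a(x,U_a\eta)+\epsilon\|E_a\eta\|^2 .
\end{equation}
For $\epsilon>0$ these forms are positive definite and have the same $L_a$ and $M_a$ as $V_a$. With $y=U_a\eta$,
\[
\mathcal V_b(\Xi_{ah}\xi)=V_b(\Pi_{ah}x+B_{ih}C_ay,H_{ba}y)+\epsilon\|E_bT_ay\|^2 .
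\]
For small $\epsilon$, the strict inequalities of the design absorb the last term whenever $(x,y)\ne0$. If $(x,y)=0$ and $\xi\ne0$, the left sides of \eqref{eq:C}--\eqref{eq:M} vanish and the right sides are positive.
\end{proof}

We now apply the change of variables of \citep{SGC}, in the form used in \citep{CK,Zhang}. Let
\[
\Delta_a=\begin{bmatrix}L_a&M_a\\M_a&M_a\end{bmatrix},\qquad
\Lambda_{ba,h}=\begin{bmatrix}\Pi_{ah}L_a+B_{ih}X_a&\Pi_{ah}M_a\\ \Pi_{ah}L_a+B_{ih}X_a+Y_{ba}&\Pi_{ah}M_a\end{bmatrix},
\]
and $F_a=F_x+F_uK_a$. Consider the following LMIs in $L_a,M_a,X_a,Y_{ba}$:
\begin{align}
&\begin{bmatrix}\Delta_a&\ast\\ [\,F_aL_a+F_uX_a\ \ \ F_aM_a\,]_l&1\end{bmatrix}>0&&\text{for all }a,\ l,\label{eq:LC}\\
&\begin{bmatrix}\Delta_a&\ast\\ \Lambda_{ba,h}&\Delta_b\end{bmatrix}>0&&\text{for all }a\to b,\ h,\label{eq:LP}\\
&\begin{bmatrix}\Delta_a&\ast\\ \col_j\{\sqrt{p_{ij}}\,\Lambda_{(j,\omega)a,h}\}&\diag_j\{\Delta_{(j,\omega)}\}\end{bmatrix}>0&&\text{for all }a,\ \omega,\ h.\label{eq:LM}
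\end{align}

\begin{theorem}\label{th:1}
Let $d=\max_i|\{j:p_{ij}>0\}|\le N$.
\begin{enumerate}
\item[(i)] For $r\ge n$, $(L_a)\in\mathfrak L^{\rm P}_r$ if and only if \eqref{eq:LC} and \eqref{eq:LP} have a solution with these $L_a$ and with $\rank[Y_{ba}]\le r$. The same holds for $\mathfrak L^{\rm M}_r$ with \eqref{eq:LM} in place of \eqref{eq:LP}.
\item[(ii)] For $\mathfrak L^{\rm P}_r$ the rank condition can be dropped if $r\ge dvn$. In particular, $\mathfrak L^{\rm P}_r\subseteq\mathfrak L^{\rm P}_{Nvn}$ for every $r$.
\item[(iii)] For $\mathfrak L^{\rm M}_r$ the rank condition can be dropped if $r\ge vn$. In particular, $\mathfrak L^{\rm M}_r\subseteq\mathfrak L^{\rm M}_{vn}$ for every $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For the forms \eqref{eq:normal} we have $D_a=M_a^{-1}-L_a^{-1}$. The conditions $L_a>0$ and $D_a>0$ amount to $L_a>M_a>0$, that is, to $\Delta_a>0$. Let $P_a$ be the matrix of $V_a$. Then
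\[
P_a=\begin{bmatrix}M_a^{-1}&-D_a\\-D_a&D_a\end{bmatrix},\qquad
\Theta_a:=\begin{bmatrix}L_a&M_a\\L_a&0\end{bmatrix},\qquad
\Theta_a^TP_a=\begin{bmatrix}I&0\\I&-M_aD_a\end{bmatrix}.
\]
The substitution
\begin{equation}\label{eq:sub}
X_a=C_aL_a,\qquad Y_{ba}=-M_bD_bH_{ba}L_a
\end{equation}
is invertible and satisfies $\rank[Y_{ba}]=\rank H$. It gives
\[
\Theta_a^TP_a\Theta_a=\Delta_a,\qquad
\Theta_b^TP_b\begin{bmatrix}\Pi_{ah}&B_{ih}C_a\\0&H_{ba}\end{bmatrix}\Theta_a=\Lambda_{ba,h},
\]
and $[F_a\ \ F_uC_a]\Theta_a=[F_aL_a+F_uX_a\ \ F_aM_a]$. Schur complements and congruence by the invertible matrices $\Theta_a$ now turn the inequalities of a look-ahead design into \eqref{eq:LC}--\eqref{eq:LM}. Lemma~\ref{le:1} completes the argument.

(ii) Choose distinct reals $\alpha_b$ and put $U_b=[1\ \alpha_b\ \cdots\ \alpha_b^{dv-1}]\otimes I_n$. Each label has at most $dv$ successors, so polynomial interpolation gives $T_a$ with $U_bT_a=H_{ba}$ whenever $a\to b$. The other blocks of $H$ appear in no inequality. Hence $H$ may be replaced by $[U_bT_a]$, whose rank is at most $dvn$.

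(iii) Fix $a=(i,\upsilon)$ and $\omega$. Abbreviate $D_j=D_{(j,\omega)}$ and $H_j=H_{(j,\omega)a}$, and put
\begin{equation}\label{eq:avg}
\bar H_{\omega a}=\Big(\sum_jp_{ij}D_j\Big)^{-1}\sum_jp_{ij}D_jH_j .
\end{equation}
Since $\sum_jp_{ij}D_j(\bar H_{\omega a}-H_j)=0$, all vectors $x',y$ satisfy
\[
\sum_jp_{ij}\|x'-H_jy\|^2_{D_j}=\sum_jp_{ij}\|x'-\bar H_{\omega a}y\|^2_{D_j}+\sum_jp_{ij}\|(\bar H_{\omega a}-H_j)y\|^2_{D_j}.
\]
The successor state $x'=\Pi_{ah}x+B_{ih}C_ay$ does not depend on $j$. Replacing every $H_j$ by $\bar H_{\omega a}$ therefore preserves the mean-square inequality for all $h$ at once. The new $H$ has at most $v$ distinct block rows, so its rank is at most $vn$.
\end{proof}

\begin{remark}
Formula \eqref{eq:avg} averages out the next mode, with matrix weights. For $v=1$, part (iii) is thus an analogue of the plant-order results of \citep{GGF}. No such averaging is available for an index that is quantified universally. This applies to the next controller rule in \eqref{eq:M}, and to the whole next label in \eqref{eq:P}.
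\end{remark}

\subsection{A Guaranteed Design of Plant Order}
\begin{theorem}\label{th:2}
Let a predictor of any order have a pathwise certificate with regions $\Sigma_a$ and contraction factor $\lambda$. Let $\beta>0$ satisfy $\beta\ge(t-1)/(1-\lambda^2)$. Then some predictor of order $n$ has a pathwise certificate whose regions contain $(1+\beta)^{-1/2}\Sigma_a$.
\end{theorem}

\begin{proof}
Use the representation \eqref{eq:square}. Put $C_a=\mathcal C_aJ_a$, $\Psi_{ah}=\Pi_{ah}+B_{ih}C_a$ and $\bar\Psi_a=\frac1t\sum_h\Psi_{ah}$. The new predictor is $(\bar\Psi_a,C_a)$, with state $y$. Writing $e=x-y$, we take
\[
\mathcal V'_a(x,y)=(1+\beta)\big(\beta^{-1}\|e\|^2_{M_a^{-1}}+\|y\|^2_{L_a^{-1}}\big).
\]
The choice $y=x$ gives the inclusion of regions. By the Cauchy--Schwarz inequality, and the triangle inequality applied to $(x,J_ay)=(e,0)+(y,J_ay)$,
\[
\mathcal V'_a(x,y)\ge\big(\|e\|_{M_a^{-1}}+\|y\|_{L_a^{-1}}\big)^2\ge\mathcal V_a(x,J_ay).
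\]
This proves \eqref{eq:C}.

Let $a\to b$, $y\ne0$ and $g_h=(\Psi_{ah}-\bar\Psi_a)y$, so that $\sum_hg_h=0$. Average \eqref{eq:P} over $h$ at $\xi=(y,J_ay)$. The cross terms cancel and $\mathcal V_b(\bar\Psi_ay,\cdot)\ge\|\bar\Psi_ay\|^2_{L_b^{-1}}$, so
\[
\bar g:=\frac1t\sum_h\|g_h\|^2_{M_b^{-1}}<\|y\|^2_{L_a^{-1}}-\|\bar\Psi_ay\|^2_{L_b^{-1}} .
\]
From $g_h=-\sum_{h'\ne h}g_{h'}$ we get $\|g_h\|^2_{M_b^{-1}}\le(t-1)(t\bar g-\|g_h\|^2_{M_b^{-1}})$, that is, $\|g_h\|^2_{M_b^{-1}}\le(t-1)\bar g$. The next error is $e^+=\Pi_{ah}e+g_h$. By \eqref{eq:lambda} and the Cauchy--Schwarz inequality,
\[
\|e^+\|^2_{M_b^{-1}}\le\|e\|^2_{M_a^{-1}}+\frac{\|g_h\|^2_{M_b^{-1}}}{1-\lambda^2}\le\|e\|^2_{M_a^{-1}}+\beta\bar g .
\]
The last two displays give \eqref{eq:P} for $\mathcal V'$ when $y\neq0$. For $y=0$ it follows from $\lambda<1$.
\end{proof}

In particular, order $n$ loses arbitrarily little if $t=1$. By Theorem~\ref{th:1} it loses nothing if $q=1$. A gap requires both several plant rules that the predictor cannot see and several labels that it can see.

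\subsection{Stability Analysis and Algorithm}
For completeness we record the standard closed-loop argument. Fix a pathwise certificate and weights $Q_x,Q_u>0$. Choose positive definite quadratic forms $\mathcal W_a$ such that, for all $a,\omega,h,\xi$,
\begin{equation}\label{eq:cost}
\textstyle\sum_jp_{ij}\mathcal W_{(j,\omega)}(\Xi_{ah}\xi)\le\mathcal W_a(\xi)-\|x\|^2_{Q_x}-\|K_ax+\mathcal C_a\eta\|^2_{Q_u}.
\end{equation}
A large multiple of $\mathcal V_a$ is always such a choice. In mode $i$, with grades $\vartheta_\upsilon(x_s)$, the online problem is
\[
\mathbf{OP}:\quad\min_{\eta_s}\ \sum_\upsilon\vartheta_\upsilon\mathcal W_{(i,\upsilon)}(x_s,\eta_s)\quad\text{s.t.}\quad\sum_\upsilon\vartheta_\upsilon\mathcal V_{(i,\upsilon)}(x_s,\eta_s)\le1 .
\]

\begin{center}
\begin{tabular}{cl}
\toprule
\multicolumn{2}{l}{\bf Algorithm 1: \emph{Off-line Part}}\\
\midrule
1.&Solve \eqref{eq:LC} and \eqref{eq:LP}, for instance with objective $\sum_a\log\det L_a$.\\
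2.&Recover $C_a$ and $H_{ba}$ from \eqref{eq:sub}.\\
3.&Let $U_b$ select block $b$ of $\mathbb R^{qn}$, let $T_a=\col_b\{H_{ba}\}$, and apply \eqref{eq:realize}.\\
4.&Choose $\mathcal W_a$ satisfying \eqref{eq:cost}.\\
\toprule
\multicolumn{2}{l}{\bf Algorithm 2: \emph{Online Part}}\\
\midrule
1.&At each time $s$, solve \textbf{OP} and apply $u_s$ from \eqref{eq:law}.\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}
If \textbf{OP} is feasible at time $0$, then along every possible mode path it remains feasible and \eqref{eq:con} holds. Moreover, $\mathbb E\sum_s\|x_s\|^2<\infty$.
\end{proposition}

\begin{proof}
Let $\xi_s$ be optimal and put $\tilde\xi=\sum_{h,\upsilon}\theta_h\vartheta_\upsilon\Xi_{(i,\upsilon)h}\xi_s$. Its first block is $x_{s+1}$. By convexity, \eqref{eq:C} gives \eqref{eq:con}, and \eqref{eq:P} gives $\mathcal V_{(j,\omega)}(\tilde\xi)\le1$ whenever $p_{ij}>0$. Hence $\tilde\xi$ is feasible at time $s+1$. The grades $\vartheta(x_{s+1})$ are determined at time $s$. By \eqref{eq:cost} and convexity, the conditional mean of the next optimal value is therefore at most the present one minus $\|x_s\|^2_{Q_x}$. Summation over $s$ finishes the proof.
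\end{proof}

\section{Limits of Prediction Dynamics of Lower Order}\label{sec:4}
In this section $n\ge2$, $q\ge2$ and all $p_{ij}>0$. The labels are numbered $0,\dots,q-1$. We build plants on which a predictor can keep the inputs bounded from a large ball only by reproducing a prescribed block matrix.

\subsection{A Family of Test Plants}
Define $\psi\in(0,\pi/2)$ by $\tan(\psi/2)=1/(8q)$. Then $\cos\psi$ and $\sin\psi$ are rational, and $1/(5q)\le\sin\psi\le\psi\le1/(4q)$. For each label $b$ put
\begin{gather*}
o_b=\cos(4b\psi)\mathbf e_1+\sin(4b\psi)\mathbf e_2,\qquad
o'_b=-\sin(4b\psi)\mathbf e_1+\cos(4b\psi)\mathbf e_2,\\
w_{b1}=\cos\psi\,o_b+\sin\psi\,o'_b,\quad
w_{b2}=\cos\psi\,o_b-\sin\psi\,o'_b,\quad
w_{bk}=\cos\psi\,o_b+\sin\psi\,\mathbf e_k\ \ (3\le k\le n),\\
Z_b=\frac{I+o_bo_b^T}{1+\cos^2\psi},\qquad z_{bk}=Z_bw_{bk},\qquad\mu=\frac1{10q^2}.
\end{gather*}
Clearly $\frac12I\le Z_b\le2I$, $Z_b\le2Z_{b'}$, $\|z_{bk}\|\le2$ and $z_{bk}^Tw_{bk}=\|w_{bk}\|^2_{Z_b}=1$. Hence $|z_{bk}^Te|\le\|e\|_{Z_b}$ for all $e$.

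\begin{lemma}\label{le:2}
For $b'\ne b$, $k\in\mathcal I_n$ and $e\in\mathbb R^n$,
\[
\|w_{bk}\|^2_{Z_{b'}}\le1-\mu,\qquad \|e\|\le20q\sqrt n\,\max_k|z_{bk}^Te| .
\]
\end{lemma}

\begin{proof}
The angles $4|b-b'|\psi$ and $4|b-b'|\psi\pm\psi$ lie in $[3\psi,1]$, so $0\le o_{b'}^Tw_{bk}\le\cos3\psi$. Using $\sin\alpha\ge0.95\alpha$ on $[0,\frac12]$,
\[
1-\|w_{bk}\|^2_{Z_{b'}}\ge\tfrac12(\cos^2\psi-\cos^23\psi)=\tfrac12\sin2\psi\sin4\psi\ge3\psi^2\ge\mu .
\]
For the second claim let $f=Z_be$, so that $z_{bk}^Te=w_{bk}^Tf$. We have $\cos\psi\,o_b=\frac12(w_{b1}+w_{b2})$, $\sin\psi\,o_b'=\frac12(w_{b1}-w_{b2})$, and $\sin\psi\,\mathbf e_k=w_{bk}-\cos\psi\,o_b$ for $k\ge3$. So each coordinate of $f$ in the orthonormal basis $o_b,o_b',\mathbf e_3,\dots,\mathbf e_n$ has modulus at most $10q\max_k|w_{bk}^Tf|$. Finally, $\|e\|\le2\|f\|$.
\end{proof}

A \emph{pattern} is a set $\Omega$ of pairs $(b,a)$ of labels, together with matrices $\Gamma_{ba}\in\mathbb R^{n\times n}$ of norm at most one for $(b,a)\in\Omega$. We require that every pair containing the label $0$ belongs to $\Omega$ and has $\Gamma_{ba}=0$. Given a pattern and an integer $m\ge1$, put
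\[
\delta=\frac1{18m},\qquad\rho=1-2\delta,\qquad G_{ba}=\rho(I+\delta\Gamma_{ba}).
\]
The singular values of $G_{ba}$ lie in $[1-3\delta,1-\delta]$.

The \emph{test plant} has input $u=(u^0,u^1,\dots,u^v)$ with blocks in $\mathbb R^n$, and its only constraint is $\|u\|_\infty\le1$. The vector $K_{(i,\upsilon)}x$ has $x$ in blocks $0$ and $\upsilon$, and zero elsewhere. There are $t=4vqn$ rules $h=(\upsilon,b,k,\sigma,\tau)$, where $\upsilon\in\mathcal I_v$, $b$ is a label, $k\in\mathcal I_n$, $\sigma=\pm1$ and $\tau\in\{\frac12,1\}$. In mode $i$, put $a=(i,\upsilon)$ and replace $b$ by $0$ if $(b,a)\notin\Omega$. Rule $h$ is then
\begin{equation}\label{eq:test}
x^+=G_{ba}(x-u^0)+\sigma\rho\,w_{bk}z_{ak}^T\big((1-\tau)u^0+\tau u^\upsilon\big).
\end{equation}
This rule barely contracts the prediction error on its own transition $a\to b$, and contracts it by a fixed amount on all others. A predictor must therefore follow $G_{ba}$ on that transition, and can ignore it elsewhere. The next two lemmas make this precise.

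\subsection{Admissible Regions and Matrix Rank}
\begin{lemma}\label{le:3}
Suppose the pattern extends to a block matrix $\hat\Gamma=[\hat\Gamma_{ba}]$ with $\|\hat\Gamma_{ba}\|\le1$ and $\rank\hat\Gamma\le r-n$. Then the test plant has a predictor of order $r$ with a pathwise certificate whose contraction factor is at most $\rho$ and whose regions all contain $\mathbb B(\sqrt m/(5q))$.
\end{lemma}

\begin{proof}
Take $H_{ba}=\rho(I+\delta\hat\Gamma_{ba})$, so that $\rank H\le r$. Take $C_a=-K_a$ and
\[
V_a(x,y)=5\|e\|^2_{Z_a}+\frac{40\delta}{\mu}\|y\|^2,\qquad e=x-y .
\]
Then $u=K_ae$, and $\|u\|^2=2\|e\|^2\le4\|e\|^2_{Z_a}<V_a(x,y)$ for $(x,y)\ne0$.

Let the actual transition be $a'\to b'$, and let the rule \eqref{eq:test} belong to the pair $(b,a)$. The labels $a$ and $a'$ have the same mode, and
\[
e^+=\Pi_{a'h}e+(G_{ba}-H_{b'a'})y .
\]
There are three cases.
\begin{itemize}
\item If $(b',a')=(b,a)$, the second term vanishes and $\|e^+\|_{Z_b}=\rho|z_{ak}^Te|\le\rho\|e\|_{Z_a}$.
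\item If $a'=a$ and $b'\ne b$, Lemma~\ref{le:2} gives $\|\Pi_{a'h}e\|^2_{Z_{b'}}\le(1-\mu)\rho^2\|e\|^2_{Z_{a'}}$.
\item If $a'\ne a$, then $u^\upsilon=0$ and $1-\tau\le\frac12$. Hence $\|\Pi_{a'h}e\|^2_{Z_{b'}}\le\frac14\rho^2\|e\|^2_{Z_a}\le(1-\mu)\rho^2\|e\|^2_{Z_{a'}}$.
\end{itemize}
In the last two cases, use $\|G_{ba}-H_{b'a'}\|\le2\delta$ and $(\alpha+\alpha')^2\le\alpha^2/(1-\mu)+\alpha'^2/\mu$. In all cases we obtain
\[
\|e^+\|^2_{Z_{b'}}\le\rho^2\|e\|^2_{Z_{a'}}+8\delta^2\|y\|^2/\mu .
\]
Since $\|H_{b'a'}\|\le1-\delta$ and $\delta+(1-\delta)^2<1$, the forms $V_a$ decrease strictly. The case $y=0$ gives the contraction factor. Finally, $V_a(x,x)=400q^2\delta\|x\|^2\le25q^2\|x\|^2/m$. The realization \eqref{eq:realize} preserves $L_a$ and $M_a$, which completes the proof.
\end{proof}

The converse uses no certificate. Its last step is a Hankel-type rank argument, as in the realization theory of switched systems \citep{PBS}. The main work is to reach entries accurate to order $\delta/R$, although the constraints fix each predictor output only to relative accuracy $1/R$.

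\begin{lemma}\label{le:4}
Let $R\ge R_0:=1.2\cdot10^5\,qn^3$. Suppose a predictor of order $r$ for the test plant satisfies $\mathbb B(R)\subseteq\mathcal X_{a_0}$ for some label $a_0$. Then $r\ge n$, and there is a block matrix $\tilde\Gamma=[\tilde\Gamma_{ba}]_{a,b\ge1}$ with
\[
\rank\tilde\Gamma\le r-n,\qquad\|\tilde\Gamma_{ba}-\Gamma_{ba}\|\le R_0/R\quad\text{for }(b,a)\in\Omega,\ a,b\ge1 .
\]
\end{lemma}

\begin{proof}
Let $c=240qn^3$, so that $R_0=500c$. Denote by $\mathcal C_a^\upsilon$ the rows of $\mathcal C_a$ that act on input block $\upsilon$.

\emph{1) Prediction errors are summable.} Fix $x_0\in\mathcal X_{a_0}$ and $\eta_0$ as in Definition~\ref{de:1}. Fix labels $a_s=(i_s,\upsilon_s)$ with $(a_s,a_{s-1})\in\Omega$ for $1\le s\le3m$. The vectors
\[
y_s=x_s-u_s^0=-\mathcal C^0_{a_s}\eta_s,\qquad
g_s=u_s^{\upsilon_s}-u_s^0=(\mathcal C^{\upsilon_s}_{a_s}-\mathcal C^0_{a_s})\eta_s,\qquad
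\varepsilon_s=G_{a_sa_{s-1}}y_{s-1}-y_s
\]
depend only on $\eta_0$ and $a_0,\dots,a_s$. They do not depend on the plant rules.

Fix $k$ and $\tau$, apply the rules $h_s=(\upsilon_s,a_{s+1},k,\sigma_s,\tau)$, and let $\phi_s=z_{a_sk}^T(u_s^0+\tau g_s)$. By \eqref{eq:test}, $u^0_{s+1}=\varepsilon_{s+1}+\sigma_s\rho\phi_sw_{a_{s+1}k}$. Therefore
\[
\phi_{s+1}=\sigma_s\rho\phi_s+z_{a_{s+1}k}^T(\varepsilon_{s+1}+\tau g_{s+1}).
\]
Choose each $\sigma_s$ so that the moduli of the two terms add. The vector $u^0_s+\tau g_s$ is a convex combination of two input blocks, so admissibility gives $|\phi_{3m}|\le2\sqrt n$. Since $\rho^{3m}\ge\frac12$,
\[
\sum_{s=1}^{3m}|z_{a_sk}^T(\varepsilon_s+\tau g_s)|\le4\sqrt n .
\]
This holds for both values of $\tau$, and $\varepsilon_s=2(\varepsilon_s+\frac12g_s)-(\varepsilon_s+g_s)$. Hence $\sum_s|z_{a_sk}^T\varepsilon_s|\le12\sqrt n$. Summing over $k$ and using Lemma~\ref{le:2} gives $\sum_s\|\varepsilon_s\|\le240qn^2$.

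Now take the $n$ initial states $R\mathbf e_1,\dots,R\mathbf e_n$, each with a fixed admissible $\eta_0$. Collect their vectors $y_s$ and $\varepsilon_s$ as the columns of $n\times n$ matrices $\mathsf Y_s$ and $\mathsf E_s$. For every label sequence as above,
\begin{equation}\label{eq:sum}
\mathsf Y_s=G_{a_sa_{s-1}}\mathsf Y_{s-1}-\mathsf E_s,\qquad\sum_{s=1}^{3m}\|\mathsf E_s\|\le c,\qquad\|\mathsf Y_0-RI\|\le n .
\end{equation}

\emph{2) At some time, all continuations are accurate.} Build a label sequence in $m$ stages. At stage $p=0,\dots,m-1$, put $a_{3p+1}=0$ and choose $(a_{3p+3},a_{3p+2})\in\Omega$ to maximize $\|\mathsf E_{3p+2}\|+\|\mathsf E_{3p+3}\|$. All consecutive pairs lie in $\Omega$. By \eqref{eq:sum}, at some stage $p$ the maximum is at most $c/m$. Fix $s=3p+1$ and the labels up to $a_s=0$. Then \emph{every} continuation $a_{s+1}=a$, $a_{s+2}=b$ with $(b,a)\in\Omega$ satisfies
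\begin{equation}\label{eq:good}
\|\mathsf E_{s+1}\|+\|\mathsf E_{s+2}\|\le18c\delta .
\end{equation}
Moreover $(1-3\delta)^{3m}\ge\frac12$ and $\|G_{ba}\|\le1$. By \eqref{eq:sum}, the least singular value of $\mathsf Y_s$ is therefore at least $\frac12(R-n)-c\ge R/4$.

\emph{3) The rank bound.} Let $\mathsf N_a\in\mathbb R^{r\times n}$ collect the predictor states $\eta_{s+2}$ when $a_{s+1}=a$. They do not depend on $a_{s+2}$. For all labels $a,b$ put
\[
\mathsf H_{ba}=-\rho^{-2}\,\mathcal C_b^0\,\mathsf N_a\mathsf Y_s^{-1}.
\]
Then $\rank[\mathsf H_{ba}]\le r$. For $(b,a)\in\Omega$ we have $\mathsf H_{ba}=\rho^{-2}\mathsf Y_{s+2}\mathsf Y_s^{-1}$. Since $G_{a0}=\rho I$, we also have $\mathsf Y_{s+2}=G_{ba}(\rho\mathsf Y_s-\mathsf E_{s+1})-\mathsf E_{s+2}$. By \eqref{eq:good} and $\rho\ge8/9$,
\[
\|\mathsf H_{ba}-I-\delta\Gamma_{ba}\|\le\kappa:=100c\delta/R\le\tfrac15 .
\]
In particular, $\mathsf H_{00}$, $\mathsf H_{b0}$ and $\mathsf H_{0a}$ are within $\kappa$ of $I$. So $\mathsf H_{00}$ is invertible, $r\ge n$, and
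\[
\|\mathsf H_{b0}\mathsf H_{00}^{-1}\mathsf H_{0a}-I\|\le\frac{(1+\kappa)^2}{1-\kappa}-1\le4\kappa .
\]
The scaled Schur complement $\tilde\Gamma_{ba}=\delta^{-1}(\mathsf H_{ba}-\mathsf H_{b0}\mathsf H_{00}^{-1}\mathsf H_{0a})$, $a,b\ge1$, has rank at most $r-n$. On $\Omega$ its blocks are within $5\kappa/\delta=R_0/R$ of $\Gamma_{ba}$.
\end{proof}

\subsection{Sharpness of the Order}
\begin{theorem}\label{th:3}
Let $n\ge2$, $q=Nv\ge2$ and all $p_{ij}>0$. For every integer $m\ge1$ there are an FMJS with $(v+1)n$ inputs, $4vqn$ rules and constraint $\|u\|_\infty\le1$, and gains $K_a$, with the following properties.
\begin{enumerate}
\item[(i)] A predictor of order $Nvn$ has a pathwise certificate with contraction factor at most $1-1/(9m)$, and all its regions contain $\mathbb B(\sqrt m/(5q))$.
\item[(ii)] For every predictor of order less than $Nvn$, no admissible region $\mathcal X_a$ contains $\mathbb B(1.2\cdot10^5q^2n^3)$.
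\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Omega$ consist of all pairs, and let $[\Gamma_{ba}]_{a,b\ge1}$ be the identity matrix of size $(q-1)n$. Lemma~\ref{le:3} gives (i). Suppose that $\mathbb B(qR_0)\subseteq\mathcal X_a$ at order $r$. The matrix of Lemma~\ref{le:4} then satisfies $\|\tilde\Gamma-I\|\le(q-1)/q<1$, so it is invertible. Hence $r-n\ge(q-1)n$.
\end{proof}

The radius in (ii) does not depend on $m$, so the gap is unbounded. For $N=1$, conditions \eqref{eq:P} and \eqref{eq:M} coincide. The order $vn$ in Theorem~\ref{th:1}(iii) therefore cannot be lowered either when $n,v\ge2$.

To measure the gap, fix the dimensions and transition probabilities of Theorem~\ref{th:3}. For a pathwise certificate of any order, take the infimum of all $\alpha\ge1$ such that some predictor of order $r$ has $\alpha^{-1}\Sigma_a\subseteq\mathcal X_a$ for every $a$. Let $\operatorname{loss}_r(\lambda)$ be the supremum of this number over all plants, constraints, gains and pathwise certificates with contraction factor at most $\lambda$.

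\begin{corollary}\label{co:1}
In these dimensions, as $\lambda\uparrow1$,
\[
\operatorname{loss}_r(\lambda)=\begin{cases}\Theta\big((1-\lambda)^{-1/2}\big),&n\le r<Nvn,\\ 1,&r\ge Nvn,\end{cases}
\]
with constants depending only on $n$, $N$ and $v$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{th:2} and~\ref{th:1}. For the lower bound, take $m=\lfloor1/(9(1-\lambda))\rfloor$ in Theorem~\ref{th:3}.
\end{proof}

\begin{remark}
Lemma~\ref{le:4} never uses the linearity of the update of $\eta$. It needs only that $\eta_s\in\mathbb R^r$ is determined by $x_0$ and the past labels, and that the perturbation is $\mathcal C_{a_s}\eta_s$. Nonlinear or time-varying updates are thus subject to the same bound. One can avoid the bound by leaving this structure. If the previous label is stored and the update is made after the new label is seen, as with path-dependent controllers \citep{LD}, a look-ahead design runs with $n$ continuous states. Theorems~\ref{th:1} and~\ref{th:3} show that this change is worth exactly a factor $Nv$ in the worst-case order.
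\end{remark}

\subsection{Complexity of Design at Plant Order}
The rank condition in Theorem~\ref{th:1}(i) is also a computational obstacle. Hardness is known for several structured feedback problems \citep{BT}, and hardness of matrix completion at constant rank goes back to Peeters \citep{Peeters}. We need a version of the latter that tolerates small errors and places no bound on the free entries. We include a proof, which also encodes the problem by orthogonality relations.

\begin{lemma}\label{le:5}
There are rational constants $0<\epsilon_0\le1\le\bar\gamma$ for which it is NP-hard to distinguish the following two cases, given a partial square integer matrix with entries in $[-\bar\gamma,\bar\gamma]$:
\begin{enumerate}
\item[(a)] it has a completion of rank at most $4$ with entries in $[-\bar\gamma,\bar\gamma]$;
\item[(b)] no real matrix of rank at most $4$ is within $\epsilon_0$ of all its specified entries.
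\end{enumerate}
\end{lemma}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \citep[problem LO4]{GJ}. Given triples of distinct variables, it asks for values $\chi=\pm1$ such that every triple has sum $-1$.

To each variable attach four rows and two columns. Each carries a plane in $\mathbb R^4$, parametrized by $(\alpha,\beta)$:
\begin{gather*}
\mathsf r_1:(\alpha,\beta,0,0),\qquad\mathsf r_2:(\alpha,0,\beta,0),\qquad\mathsf r_3:(\alpha,0,0,\beta),\qquad\mathsf r_4:(\alpha,\beta,\alpha-\beta,\beta-\alpha),\\
\mathsf c_1:(-\beta,\alpha,\alpha,\alpha),\qquad\mathsf c_2:(-\beta,\alpha,\alpha+\beta,0).
\end{gather*}
Link $\mathsf c_1$ to all four rows, and link $\mathsf c_2$ to $\mathsf r_1$ and $\mathsf r_4$. To each triple attach a column carrying the subspace $\{(c_0,c_1,c_2,c_3):c_0=c_1+c_2+c_3\}$. Link it to the row $\mathsf r_j$ of its $j$th variable, for $j=1,2,3$.

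Suppose that nonzero vectors are chosen in these subspaces so that linked vectors are orthogonal. Each link of a variable, except $\mathsf r_4$--$\mathsf c_2$, reads $\alpha\beta'=\alpha'\beta$. So the six parameter pairs are proportional. The remaining link then reads $\alpha^2=\beta^2$, and hence $\chi=\beta/\alpha=\pm1$. The links of a triple give $c_j=-\chi_jc_0$. Thus $c_0\ne0$ and $\chi_1+\chi_2+\chi_3=-1$. Conversely, a satisfying assignment gives such vectors with $\alpha=c_0=1$ and entries in $\{0,\pm1,\pm2\}$. Their inner products with $\nu=(1,3,9,27)$ are nonzero integers, so we can rescale them to make these products equal to one.

Fix a finite set of \emph{anchors} in $\mathbb Z^4$. It consists of the standard basis, $\nu$, and a basis of the orthogonal complement of each of the seven subspaces. Add one row and one column for each anchor, and specify the following entries:
\begin{itemize}
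\item between two anchors, their inner product;
\item between any other row or column and the anchor $\nu$, the value $1$;
\item between such a row or column and the chosen basis of its complement, the value $0$;
\item on each link, the value $0$.
\end{itemize}
Pad the matrix to a square with unspecified entries. If the instance is satisfiable, the inner products of the vectors above give (a), with an absolute constant $\bar\gamma$.

Now let a matrix of rank at most $4$ match the specified entries within $\epsilon_0$. Give each variable the sign of the product of the entries $(\mathsf r_1,\mathbf e_1)$ and $(\mathsf r_1,\mathbf e_2)$, with $+1$ if the product vanishes. We claim that every triple is satisfied if $\epsilon_0$ is a small enough absolute constant.

The anchors, one triple and its three variables form a partial submatrix that is the same for all triples and instances. If the claim fails, there is a sequence of matrices of this fixed size and of rank at most $4$ whose errors tend to zero and whose signs violate the triple. The block of standard anchors tends to $I_4$. We can therefore write the entries as inner products of row and column vectors in $\mathbb R^4$, with the standard anchor columns represented exactly by $\mathbf e_1,\dots,\mathbf e_4$. The coordinates of a row vector are then its entries in these four columns. So the anchor row vectors converge to their anchors, and hence the anchor column vectors do too.

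All other vectors stay away from zero, because of their entries against $\nu$. Normalize them and pass to a convergent subsequence. The limits are unit vectors that lie in the prescribed subspaces and are orthogonal along links. As shown above, they have $\beta/\alpha=\pm1$ and satisfy the triple. The assigned signs eventually equal these ratios, which is a contradiction. Thus unsatisfiable instances give (b).
\end{proof}

\begin{theorem}\label{th:4}
Fix $\epsilon\in(0,1)$. Consider rational FMJSs with $n=6$, $n_u=4$, $v=1$, $p_{ij}=1/N$ and constraint $\|u\|_\infty\le1$, given together with rational gains and a rational $R>0$. The numbers $N$ and $t$ are part of the input, whose total bit length is $\ell$. It is NP-hard to distinguish the following two cases:
\begin{enumerate}
\item[(a)] some predictor of order $n$ has a pathwise certificate whose regions all contain $\mathbb B(R)$;
\item[(b)] no admissible region of any predictor of order $n$ contains $\mathbb B(2^{-\ell^{1-\epsilon}}R)$.
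\end{enumerate}
\end{theorem}

\begin{proof}
Take a partial matrix $[\gamma_{ba}]$ of size $q-1$ from Lemma~\ref{le:5}. Build the test plant with two states, $v=1$, $N=q$, and $\Gamma_{ba}=\diag\{\gamma_{ba}/\bar\gamma,0\}$ on the specified pairs. Put $R=\sqrt m/(5q)$.

In case (a) of Lemma~\ref{le:5}, Lemma~\ref{le:3} certifies $\mathbb B(R)$ at order $6$. Suppose instead that an admissible region of a predictor of order $6$ contains $\mathbb B(R_1)$, where $R_1=\bar\gamma R_0/\epsilon_0=O(q)$. By Lemma~\ref{le:4}, the $(1,1)$ entries of the blocks $\bar\gamma\tilde\Gamma_{ba}$ form a matrix of rank at most $4$ within $\epsilon_0$ of all specified $\gamma_{ba}$. This is impossible in case (b) of Lemma~\ref{le:5}.

Append four plant states $x'$ that are reset to zero at each step and affect neither the other states nor the inputs. Now $n=6$. Adding $\|x'\|^2/R^2$ to the certificate preserves the first conclusion, and restriction to $x'=0$ preserves the second.

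Finally, take $m=4^{q^j}$ for a fixed integer $j$. All data are rational and computable in polynomial time, and $\ell\le q^{j+O(1)}$. The gap is $R/R_1=2^{q^j}/O(q^2)$, which exceeds $2^{\ell^{1-\epsilon}}$ once $j$ is large enough in terms of $\epsilon$.
\end{proof}

\section{Illustrative Examples}\label{sec:5}

\subsection{Two States and Two Controller Rules}
Take $N=1$ and $v=n=2$ in Theorem~\ref{th:3}. The plant has $6$ inputs and $32$ rules, with $\cos\psi=255/257$, $\sin\psi=32/257$, $G_{00}=G_{01}=G_{10}=\rho I$ and $G_{11}=\rho(1+\delta)I$. The predictor of order four
\[
\mathcal A_0=\rho\begin{bmatrix}I&0\\I&0\end{bmatrix},\quad
\mathcal A_1=\rho\begin{bmatrix}0&I\\0&(1+\delta)I\end{bmatrix},\quad
\mathcal C_0=-K_0\begin{bmatrix}I&0\end{bmatrix},\quad
\mathcal C_1=-K_1\begin{bmatrix}0&I\end{bmatrix}
\]
certifies the radius $\sqrt m/10$. For every $m$, no predictor of order three or less is admissible on the ball of radius $3.84\cdot10^6$. The constants have not been optimized.

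By Theorem~\ref{th:1}, \eqref{eq:LM} is feasible here with $L_a\ge(m/100)I$. The proof of Lemma~\ref{le:3} bounds the Euclidean norm of $u$, so the input LMI of \citep[Lemma~3]{Zhang} holds as well, with its auxiliary matrix equal to $I$. For large $m$, no predictor of order two realizes this solution. Thus, for general stabilizing gains, those LMIs do not imply the existence of a predictor of plant order with the computed regions, whichever recovery formula is used. The gains in \citep{Zhang} come from a terminal-set design, but the proof of that lemma does not use this fact.

\subsection{Discussion}
The robot arm in \citep{Zhang} has $n=2$, $N=4$ and $v=t=2$. By Theorem~\ref{th:1}, order $4$ realizes every solution of \eqref{eq:LC} and \eqref{eq:LM}, and order $16$ realizes every solution of \eqref{eq:LC} and \eqref{eq:LP}. By Theorem~\ref{th:2}, order $2$ retains any pathwise certified regions scaled by $\sqrt{(1-\lambda^2)/(2-\lambda^2)}$. These are guarantees only. The test plants are worst cases, and we do not claim that the robot arm needs the higher orders.

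\section{Conclusion}\label{sec:6}
For DPO-based MPC of FMJSs with given gains and arbitrary membership grades, order $Nvn$ attains all regions certified by mode- and rule-dependent invariant ellipsoids, and order $vn$ does so for mean-square certificates. At these orders the design is convex. When $n\ge2$, $Nv\ge2$, all transitions are possible and there are enough inputs and plant rules, one state fewer than $Nvn$ can cost an unbounded factor. Design at plant order is NP-hard to approximate when the numbers of modes and plant rules may grow. The sharp order for scalar plants or for few plant rules remains open, as does the effect of using the shapes of the membership functions.

\begin{thebibliography}{99}
\bibitem{Lam} H.~K. Lam, A review on stability analysis of continuous-time fuzzy-model-based control systems: From membership-function-independent to membership-function-dependent analysis, Eng. Appl. Artif. Intell. 67 (2018) 390--408.
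\bibitem{KRS} B.~Kouvaritakis, J.~A. Rossiter, J.~Schuurmans, Efficient robust predictive control, IEEE Trans. Autom. Control 45 (2000) 1545--1549.
\bibitem{IBF} L.~Imsland, N.~Bar, B.~A. Foss, More efficient predictive control, Automatica 41 (2005) 1395--1403.
\bibitem{CK} M.~Cannon, B.~Kouvaritakis, Optimizing prediction dynamics for robust MPC, IEEE Trans. Autom. Control 50 (2005) 1892--1897.
\bibitem{Nguyen} H.-N. Nguyen, Improved prediction dynamics for robust MPC, IEEE Trans. Autom. Control 68 (2023) 5445--5460.
\bibitem{Zhang} B.~Zhang, Model predictive control for T-S fuzzy Markovian jump systems using dynamic prediction optimization, arXiv:2408.14759 (2024).
\bibitem{LD} J.-W. Lee, G.~E. Dullerud, Uniform stabilization of discrete-time switched and Markovian jump linear systems, Automatica 42 (2006) 205--218.
\bibitem{GGF} J.~C. Geromel, A.~P.~C. Gon\c{c}alves, A.~R. Fioravanti, Dynamic output feedback control of discrete-time Markov jump linear systems through linear matrix inequalities, SIAM J. Control Optim. 48 (2009) 573--593.
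\bibitem{MDH} T.~J. Meijer, V.~S. Dolk, W.~P.~M.~H. Heemels, Efficient Lyapunov-based stabilizability and detectability tests: From LTI to LPV systems, arXiv:2303.10633 (2023).
\bibitem{PSSB} P.~Patrinos, P.~Sopasakis, H.~Sarimveis, A.~Bemporad, Stochastic model predictive control for constrained discrete-time Markovian switching systems, Automatica 50 (2014) 2504--2514.
\bibitem{SGC} C.~Scherer, P.~Gahinet, M.~Chilali, Multiobjective output-feedback control via LMI optimization, IEEE Trans. Autom. Control 42 (1997) 896--911.
\bibitem{PBS} M.~Petreczky, L.~Bako, J.~H. van Schuppen, Realization theory of discrete-time linear switched systems, Automatica 49 (2013) 3337--3344.
\bibitem{BT} V.~Blondel, J.~N. Tsitsiklis, NP-hardness of some linear control design problems, SIAM J. Control Optim. 35 (1997) 2118--2127.
\bibitem{Peeters} R.~Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, Combinatorica 16 (1996) 417--431.
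\bibitem{GJ} M.~R. Garey, D.~S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman, 1979.
\end{thebibliography}

\end{document}
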